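# A Short Proof of the Finite-Sample Guarantee for Contextual Scenario Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual scenario generation makes two-stage stochastic programs (2SPs) cheaper to solve by predicting a few scenarios from side information. Islip, Kwon, Bae and Kim train the predictor through a learned approximation of the decision loss, and their main theorem bounds the resulting out-of-sample cost. We derive it from a sharper bound whose proof consists of one pointwise inequality and two uses of the textbook Rademacher estimate. The required regularity of the decision loss is proved from scratch, without duality. The original statement leaves a Lipschitz constant and a complexity term unspecified. We obtain it, uniformly over predictors and with the stated coefficients, if either the constant also covers the learned loss or the complexity term ranges over all predictors. An example shows that the uniform statement can be false when neither holds.

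## 1 Introduction

In a two-stage stochastic program, a decision $y$ is fixed before an uncertain vector $\omega\in\Omega\subseteq\mathbb R^p$ is seen, and a corrective action $z$ is chosen afterwards. When a context $x\in\mathcal X$ is available in advance, Islip et al. [1] propose learning a *task-mapping* $f:\mathcal X\to\Omega^K$ and solving the 2SP on the $K$ scenarios $\zeta=(\zeta_1,\dots,\zeta_K)=f(x)$.

Their guarantee concerns linear programs (LPs) with random right-hand side. Let $\mathcal Y=\{y:Ay\ge b,\ 0\le y\le e\}$ be nonempty. The problem solved on the predicted scenarios is

$$
v^*(\zeta)=\min\Big\{h^\top y+\frac1K\sum_{k=1}^Kq^\top z_k:\ y\in\mathcal Y,\ z_k\ge0,\ Cy+Dz_k=\zeta_k\ \ \forall k\Big\}.\tag{SAA}
$$

The *task loss* is the lowest cost that an optimal solution of (SAA) incurs when the outcome is $\omega$:

$$
\begin{aligned}
\ell_{\rm opt}(\zeta,\omega)=\min\ \ &h^\top y+q^\top z\\
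\text{s.t.}\ \ &y\in\mathcal Y,\quad z\ge0,\quad Cy+Dz=\omega,\\
&z_k\ge0,\quad Cy+Dz_k=\zeta_k\quad\forall k,\\
&h^\top y+\tfrac1K\textstyle\sum_kq^\top z_k\le v^*(\zeta).
\end{aligned}\tag{Search}
$$

We keep the two structural hypotheses of [1].

**Assumption 1** (complete recourse). Every $\eta\in\mathbb R^p$ equals $Dz$ for some $z\ge0$.

**Assumption 2** (dual feasibility). Some $\pi$ satisfies $D^\top\pi\le q$.

Problem-driven contextual scenario generation (PCSG) fits an approximation $\hat E$ to $\ell_{\rm opt}$ and then trains $f$ against $\hat E$. Theorem 4 of [1] bounds the expected task loss of $f$ by its empirical approximate loss, the error of the fit, a distribution shift, and sampling terms.

**A Motivating Example.** Take $K=1$, $\Omega=\mathcal Y=[0,1]$, $h=0$, $C=1$, $D=(1,-1)$ and $q=(1,1)^\top$, so that shortage and surplus both have unit cost. Both assumptions hold. The only optimal decision in (SAA) is $y=\zeta$, so $\ell_{\rm opt}(\zeta,\omega)=|\zeta-\omega|$. Although this loss has a gentle slope, $\hat E$ may be steep. Then $f$ can lower its training objective through tiny changes at the sample points. It is therefore natural to control the generalization of $\hat E$ directly, and doing so also shortens the proof.

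### Contributions

- We prove a sharper guarantee (Theorem 1) and deduce Theorem 4 of [1] from it (Corollary 2). No lemma of [1] is used. The imported statistical tools are three general inequalities that [1] also uses.
- We replace the duality analysis of $\ell_{\rm opt}$ with a short elimination argument (Lemma 1).
- We show that one reading of the original statement is false (Proposition 3), so the qualifications in Corollary 2 cannot simply be dropped.

### Structure of the paper

Section 2 reviews earlier work and compares the two proofs. Section 3 states the results, and Section 4 concludes. Complete proofs appear in the Supplement after the references.

## 2 Related Works

### 2.1 Guarantees for Contextual Optimization

El Balghiti et al. [2] give Rademacher bounds for predict-then-optimize models. Zharmagambetov et al. [3] train predictors through a learned decision loss. Qi et al. [4] prove generalization bounds when the solution map is replaced by a learned approximation, and [1] models its argument on theirs. More recently, You et al. [5] obtain covering bounds for a different scenario model. We know of no proof of the theorem considered here other than the one in [1].

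### 2.2 Distribution Shift and Parametric Programming

Applying a triangle inequality to population risks before any sampling is standard in domain adaptation [6]. The transfer of an error between distributions at the price of a Wasserstein distance appears in Redko et al. [7]. The Lipschitz form needed here is essentially Lemma 1 of Shen et al. [8], and it is also used in [1]. Clipping a predictor to the range of its target is a familiar device [9].

Piecewise linearity of LP value functions and Fourier–Motzkin elimination are classical [10]. The idea of treating $v^*(\zeta)$ as one more right-hand side of (Search) comes from [1]. Our contribution is the arrangement of these ingredients, the resulting bound, and the counterexample. Table 1 shows what the arrangement removes.

**Table 1.** The two proofs compared.

| Component | Islip et al. [1] | This paper |
|---|---|---|
| Lipschitz continuity of $\ell_{\rm opt}$ | Dual programs, explicit dual solutions, and a cited sensitivity result | One elimination argument |
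| Boundedness of $\ell_{\rm opt}$ | Boundedness of the recourse dual, then upper and lower estimates for both LPs | Immediate from Lipschitz continuity |
| Statistical argument | Population to sample, back to population, then to a second sample | One population inequality, whose two expectations are then estimated |
| Concentration events | Three, one of which depends on $f$ | Two, neither of which depends on $f$ |

## 3 Performance Guarantees

### 3.1 Statistical Learning Preliminaries

Norms are Euclidean and function classes are nonempty. As usual, the functions and suprema below are assumed measurable. Write $\mu a=\int a\,d\mu$, and set

$$
d_{\rm Lip}(\mu,\nu)=\sup_{a\ 1\text{-Lipschitz}}|\mu a-\nu a|,
\qquad
\varepsilon_N(\delta)=\sqrt{\frac{\log(1/\delta)}{2N}},\quad 0<\delta<1.
$$

**Definition 1.** Let $\xi^{(1)},\dots,\xi^{(N)}$ be iid with law $\mu$, and let $\sigma_{ij}$ be independent uniform signs, independent of the sample. The Rademacher complexity of a uniformly bounded class $\mathcal A$ of $\mathbb R^r$-valued functions is

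$$
R_N(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\frac1N\sum_{i=1}^N\sum_{j=1}^r\sigma_{ij}\,a_j(\xi^{(i)}).
$$

It is nonnegative, because the sum has mean zero for each fixed $a$. For a real-valued function $\varphi$, put $\varphi(\mathcal A)=\{\xi\mapsto\varphi(a(\xi),\xi):a\in\mathcal A\}$. We use the following published facts.

- **(R1)** [11, Theorem 3.3, shifted and rescaled]. Suppose $r=1$ and all members of $\mathcal A$ take values in a common interval of length $U$. With probability at least $1-\delta$, every $a\in\mathcal A$ satisfies
$$\mu a\le\frac1N\sum_{i=1}^N a(\xi^{(i)})+2R_N(\mathcal A)+U\varepsilon_N(\delta).$$
- **(R2)** [11, Lemma 5.7]. If $r=1$ and each $\varphi(\cdot,\xi)$ is $1$-Lipschitz, then $R_N(\varphi(\mathcal A))\le R_N(\mathcal A)$.
- **(R3)** [12, Corollary 4]. For any $r$, if each $\varphi(\cdot,\xi)$ is $L$-Lipschitz, then $R_N(\varphi(\mathcal A))\le\sqrt2\,L\,R_N(\mathcal A)$.

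In (R3), $\varphi(\cdot,\xi)$ need only be defined on a set containing the values of $\mathcal A$, since a real Lipschitz function extends to $\mathbb R^r$ with the same constant.

### 3.2 Finite-Sample Guarantees for PCSG

The optimization model enters only through the following lemma, which recovers Lemma 2 of [1].

**Lemma 1.** *Under Assumptions 1 and 2, the minima in (SAA) and (Search) are finite and attained. There are $L_v,L'>0$ such that $v^*$ is $L_v$-Lipschitz and $\ell_{\rm opt}$ is $L'\sqrt{1+L_v^2}$-Lipschitz. If $\Omega$ is bounded, then $\ell_{\rm opt}$ is bounded on $\Omega^{K+1}$.*

Section S-1 gives the proof. From now on, $L_{\rm opt}$ is any Lipschitz constant of $\ell_{\rm opt}$ on $\Omega^{K+1}$, and $U_{\rm opt}$ is any bound on $|\ell_{\rm opt}|$ there. Let $\mathcal F$ be a class of task-mappings and $\mathcal G_\Psi$ a class of approximate losses on $\Omega^{K+1}$. The remaining hypotheses of [1] are as follows.

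**Assumption 3.** The set $\Omega$ is bounded. Every $g\in\mathcal G_\Psi$ is $L_\Psi$-Lipschitz and satisfies $|g|\le U_\Psi$. The sample $S$ consists of $n$ iid copies $(x^{(i)},\omega^{(i)})$ of $(x,\omega)$. An independent sample $S''$ consists of $m$ iid points from a distribution $P$ on $\Omega^{K+1}$.

Let $P_f$ be the law of $(f(x),\omega)$. Let $\hat P_f$ be the empirical measure of the points $(f(x^{(i)}),\omega^{(i)})$, and let $\hat P$ be that of $S''$. For $\mathcal H\subseteq\mathcal G_\Psi$, write

$$\mathcal H\circ\mathcal F=\{(x,\omega)\mapsto g(f(x),\omega):g\in\mathcal H,\ f\in\mathcal F\}.$$

Put $U=U_{\rm opt}+U_\Psi$. The terms shared by our bound and that of [1] are

$$
T(f,g)=\hat P_f\,g+\hat P|\ell_{\rm opt}-g|+2R_m(\mathcal G_\Psi)+(L_{\rm opt}+L_\Psi)\,d_{\rm Lip}(P,P_f),
$$

where $R_m(\mathcal G_\Psi)$ is computed under $P$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Let $\mathcal H\subseteq\mathcal G_\Psi$ be a subclass that may depend on $S''$ but not on $S$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and $g\in\mathcal H$,*

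$$
P_f\,\ell_{\rm opt}\le T(f,g)+2R_n(\mathcal H\circ\mathcal F)+U\big(\varepsilon_m(\delta/2)+\varepsilon_n(\delta/2)\big).\tag{1}
$$

*Here $R_n(\mathcal H\circ\mathcal F)$ is computed with $\mathcal H$ held fixed.*

Section S-2 gives the proof. For $\hat E\in\mathcal G_\Psi$ selected using $S''$, the inequality in Theorem 4 of [1] is

$$
\begin{aligned}
P_f\,\ell_{\rm opt}\le{}&T(f,\hat E)+2\sqrt2\,L_{\rm opt}R_n(\mathcal F)+2R_n(\mathcal G_\Psi)\\
&+U_{\rm opt}\,\varepsilon_n(\delta/2)+U\big(\varepsilon_m(\delta/4)+\varepsilon_n(\delta/4)\big).
\end{aligned}\tag{2}
$$

Two of its symbols need care. First, [1] specifies $L_{\rm opt}$ only through the existence statement of Lemma 1, which remains true when $L'$ is increased. Second, $\mathcal G_\Psi$ acts on $\Omega^{K+1}$ while $S$ lies in $\mathcal X\times\Omega$. The term $R_n(\mathcal G_\Psi)$ therefore requires passing $S$ through either one task-mapping or all of them.

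**Corollary 2** (Theorem 4 of [1]). *Under Assumptions 1–3, each of the following holds with probability at least $1-\delta$.*

*(a) If $L_{\rm opt}$ is chosen to be at least $L_\Psi$, as Lemma 1 always permits, then (2) holds for all $f\in\mathcal F$. This is so under either meaning of $R_n(\mathcal G_\Psi)$, and even with that term deleted. For arbitrary $L_{\rm opt}$, the same is true with $2\sqrt2L_\Psi$ as the coefficient of $R_n(\mathcal F)$.*

*(b) For arbitrary $L_{\rm opt}$, if $R_n(\mathcal G_\Psi)$ means $R_n(\mathcal G_\Psi\circ\mathcal F)$, then (2) holds for all $f\in\mathcal F$ and all $\hat E\in\mathcal G_\Psi$ simultaneously.*

*(c) For arbitrary $L_{\rm opt}$ and any $f\in\mathcal F$ fixed in advance, (2) holds with $R_n(\mathcal G_\Psi)$ computed under $P_f$.*

One combination remains: arbitrary $L_{\rm opt}$, complexity under a single distribution, and uniformity in $f$. The argument in [1] does not establish it, because it applies a regression bound under $P_f$ whose exceptional event depends on $f$. In fact this combination is false.

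**Proposition 3.** *Take the motivating example, with any valid constants $L_{\rm opt}$ and $U_{\rm opt}$. There are distributions and classes satisfying Assumption 3 such that, for every $\delta\in(0,1)$ and all large $m,n$, inequality (2) almost surely fails for some $f\in\mathcal F$. This holds whichever distribution on $\Omega^{K+1}$ is used to compute $R_n(\mathcal G_\Psi)$. The failure persists if $2\sqrt2L_{\rm opt}$ is replaced by any coefficient below $2L_\Psi$.*

Thus the coefficient $2\sqrt2L_\Psi$ in Corollary 2(a) is optimal up to a factor $\sqrt2$. The corollary is proved in Section S-2 and the proposition in Section S-3.

## 4 Conclusion

The guarantee for PCSG follows by comparing the true and learned losses in expectation before either sample is used. This order removes one concentration step and gives uniformity over task-mappings at once. It also shows that overfitting by the task-mapping is governed by the slope of the learned loss. The statistical argument applies to any bounded Lipschitz task loss. Mixed-integer models, whose task loss can jump, would need a different treatment of the distribution shift.

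## References

1. D. Islip, R. H. Kwon, S. Bae, W. C. Kim. Contextual scenario generation for two-stage stochastic programming. arXiv:2502.05349.
2. O. El Balghiti, A. N. Elmachtoub, P. Grigas, A. Tewari. Generalization bounds in the predict-then-optimize framework. arXiv:1905.11488.
3. A. Zharmagambetov et al. Landscape surrogate: learning decision losses for mathematical optimization under partial information. arXiv:2307.08964.
4. M. Qi, P. Grigas, Z.-J. M. Shen. Integrated conditional estimation-optimization. arXiv:2110.12351.
5. Z. R. You, B. Mo, Y. Zhou, J. Zhao, Z.-J. M. Shen. KKT Atlas: learning low-dimensional local scenario models for contextual stochastic optimization. arXiv:2611.32071.
6. S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning* 79, 151–175 (2010).
7. I. Redko, A. Habrard, M. Sebban. Theoretical analysis of domain adaptation with optimal transport. arXiv:1610.04420.
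8. J. Shen, Y. Qu, W. Zhang, Y. Yu. Wasserstein distance guided representation learning for domain adaptation. AAAI (2018). arXiv:1707.01217.
9. I. Steinwart, A. Christmann. *Support Vector Machines*. Springer (2008).
10. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley (1986).
11. M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press (2018).
12. A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT (2016). arXiv:1605.00251.

# Supplement

## S-1 Proof of Lemma 1

Consider any LP value $V(\theta)=\inf\{c^\top u:Mu\ge\rho(\theta)\}$ with $\rho$ affine. Fourier–Motzkin elimination of $u$ turns the statement "some $u$ satisfies $Mu\ge\rho(\theta)$ and $c^\top u\le t$" into an equivalent finite system $\alpha_j(\theta)\le\beta_jt$, with $\alpha_j$ affine and $\beta_j$ constant. When $V(\theta)$ is finite, the solutions $t$ form the closed half-line $[V(\theta),\infty)$. The infimum is then attained, and

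$$V(\theta)=\max_{j:\,\beta_j>0}\alpha_j(\theta)/\beta_j.$$

Hence $V$ is Lipschitz on the set where it is finite.

Both of our values are finite. If $z\ge0$ and $Cy+Dz=\eta$, then Assumption 2 gives $q^\top z\ge\pi^\top(\eta-Cy)$. Since $\mathcal Y$ is bounded, both objectives are bounded below. By Assumption 1, (SAA) is feasible, so it has an optimal solution. By Assumption 1 again, that solution extends to a feasible point of (Search).

It follows that $v^*$ is $L_v$-Lipschitz in $\zeta$ and that $\ell_{\rm opt}$ is an $L'$-Lipschitz function of $(\zeta,\omega,v^*(\zeta))$, for some $L_v,L'>0$. The map $(\zeta,\omega)\mapsto(\zeta,\omega,v^*(\zeta))$ is $\sqrt{1+L_v^2}$-Lipschitz, which gives the stated constant. Finally, a Lipschitz function on a bounded set is bounded. ∎

## S-2 Generalization Bounds

**Proof of Theorem 1.** Write $\ell=\ell_{\rm opt}$ and $\bar g=\min\{g,U_{\rm opt}\}$. Since $\ell\le U_{\rm opt}$ and $\ell\le g+|\ell-g|$, we have pointwise

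$$\ell\le\bar g+|\ell-g|.$$

The function $|\ell-g|$ is $(L_{\rm opt}+L_\Psi)$-Lipschitz, so integration against $P_f$ gives

$$
P_f\,\ell\le P_f\,\bar g+P|\ell-g|+(L_{\rm opt}+L_\Psi)\,d_{\rm Lip}(P,P_f).\tag{3}
$$

At each point, $\bar g$ and $|\ell-g|$ are $1$-Lipschitz functions of the value of $g$. They lie in $[-U_\Psi,U_{\rm opt}]$ and $[0,U]$ respectively, and both intervals have length $U$. By (R1) and (R2), each of the following holds with probability at least $1-\delta/2$:

$$
\begin{aligned}
P_f\,\bar g&\le\hat P_f\,\bar g+2R_n(\mathcal H\circ\mathcal F)+U\varepsilon_n(\delta/2)&&\text{for all }f\in\mathcal F,\ g\in\mathcal H,\\
P|\ell-g|&\le\hat P|\ell-g|+2R_m(\mathcal G_\Psi)+U\varepsilon_m(\delta/2)&&\text{for all }g\in\mathcal G_\Psi.
\end{aligned}
$$

The first line uses the sample $S$ conditionally on $S''$, which fixes $\mathcal H$. The second uses $S''$. Both hold with probability at least $1-\delta$. Substituting them into (3) and using $\bar g\le g$ gives (1). ∎

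**Proof of Corollary 2.** Rademacher complexities are nonnegative, and $\varepsilon_N(\delta/2)\le\varepsilon_N(\delta/4)$. So only the term $2R_n(\mathcal H\circ\mathcal F)$ in (1) needs attention.

For (a), take $\mathcal H=\{\hat E\}$. By (R3), that term is at most $2\sqrt2L_\Psi R_n(\mathcal F)$. For (b), take $\mathcal H=\mathcal G_\Psi$. For (c), take $\mathcal H=\mathcal G_\Psi$ and apply Theorem 1 with $\{f\}$ in place of $\mathcal F$. ∎

## S-3 Proof of Proposition 3

Choose $\tau\in(0,1)$ with $\sqrt2L_{\rm opt}\tau<1$. Let $x$ be uniform on $[0,1]$, let $\omega=1$, and let $P$ be the point mass at $(\zeta,\omega)=(0,1)$. Set

$$
\mathcal F=\{\tau\mathbf 1_B:B\subset[0,1]\text{ finite}\},\qquad
\mathcal G_\Psi=\{\hat E\},\qquad
\hat E(\zeta,\omega)=\max\{0,\,1-\zeta/\tau\}.
$$

Assumption 3 holds with $L_\Psi=1/\tau$ and $U_\Psi=1$.

Every $f\in\mathcal F$ vanishes almost everywhere. Hence $P_f=P$, and the left side of (2) equals $\ell_{\rm opt}(0,1)=1$.

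On the right side, the shift term is zero. The fitting error is zero because $\hat E(0,1)=1$. A one-element class has zero Rademacher complexity under every distribution, so both complexity terms for $\mathcal G_\Psi$ vanish. The sampled contexts are almost surely distinct, and selecting those with positive sign shows that $R_n(\mathcal F)=\tau/2$. Finally, $f=\tau\mathbf 1_{\{x^{(1)},\dots,x^{(n)}\}}$ has $\hat P_f\hat E=0$.

For this $f$, inequality (2) with coefficient $c$ on $R_n(\mathcal F)$ reads

$$
1\le\frac{c\tau}{2}+U_{\rm opt}\,\varepsilon_n(\delta/2)+U\big(\varepsilon_m(\delta/4)+\varepsilon_n(\delta/4)\big).
$$

This is false for large $m,n$ whenever $c<2/\tau=2L_\Psi$. By the choice of $\tau$, that includes $c=2\sqrt2L_{\rm opt}$. ∎
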